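# Subspace Clustering of Subspaces: Sharp Conditions for Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a collection of tall matrices can be clustered uniquely by the subspaces that their column spaces share. Karakasis and Sidiropoulos cast this problem as a symmetric Block Term Decomposition (BTD). They proved uniqueness under a Kruskal rank condition that forces the ambient dimension $N$ to grow linearly with the number of matrices $K$. We show that Kruskal rank four suffices for every $K$, without genericity, and that three does not. For generic individual subspaces, we give a necessary and sufficient condition for identifiability. Finally, we remove all structural constraints from the competing decompositions. For a fixed number of clusters and bounded matrix widths, the BTD is then generically unique for $K$ up to $(1-o(1))N^2/2$, and the constant $1/2$ is optimal.

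**Keywords: Identifiability, Partially Common Subspaces, Block Term Decomposition, Kruskal Rank, Generalized Canonical Correlation Analysis**

## I. Introduction

Multichannel recordings often mix a component that several recordings share with a component specific to each one. When all recordings, or views, share the same subspace, Canonical Correlation Analysis (CCA) and its generalization (GCCA) recover it by intersecting column spaces [2], [3]. When the views form unknown groups, each with its own shared subspace, the groups must be recovered as well. Karakasis and Sidiropoulos [1] call this problem Subspace Clustering of Subspaces (SCoS).

Their analysis stacks the projectors of $K$ views from $R$ clusters into an $N\times N\times K$ tensor, which has a BTD with $R+K$ terms. Using a theorem of De Lathauwer [4], they give sufficient conditions for this BTD to be unique among suitably constrained decompositions. One condition asks for a block Kruskal rank of at least $R+1+K/2$, so additional views make it harder to meet. We know of no later identifiability result for SCoS; see [5] for a recent survey of the area.

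General tensor results do not remove this limitation. The generic theorems of Domanov and De Lathauwer [6] draw all three factors freely. In SCoS, two factors coincide, and the third is a fixed sparse matrix with more columns than rows. When all terms have rank one, the Lovitz–Petrov criterion [7] applies, but it also needs $N\ge R+1+K/2$.

Two other results are closely related to ours. For one cluster, Sørensen, Kanatsoulis, and Sidiropoulos [3] derived a necessary dimension inequality. For vector-valued samples, Zhang and Xia [8] showed that random points have a unique minimal segmentation once every subspace holds more points than its dimension. They also studied partitions with a bounded sum of ranks.

In this paper, we improve the theorem of [1] in three ways. First, we replace its two conditions by Kruskal rank four, which is optimal, and we enlarge the class of competitors (Theorem 1). Second, we characterize generic identifiability of the clusters exactly (Proposition 2 and Theorem 2). After passing to orthogonal complements, the strict-inequality case of Theorem 2 parallels [8]. What we add is an exact criterion, which covers the boundary and views of any width. Third, we prove uniqueness without symmetry, orthogonality, sign, or binary constraints, for a number of views that is quadratic in $N$ and asymptotically optimal (Theorem 3).

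**Notation:** Vectors, matrices, tensors, and subspaces are written as $\mathbf x$, $\mathbf X$, $\boldsymbol{\mathcal X}$, and $\mathbb X$, and all are real. We write $[K]=\{1,\dots,K\}$, $\mathbf e_k$ for a standard basis vector, $\mathrm{col}(\cdot)$ for the column space, and $\circ$ for the outer product.

## II. Preliminaries

In this section, we fix terminology and prove three lemmas, each a version of a classical result.

### A. The Block Term Decomposition

A BTD is a sum $\sum_j\mathbf E_j\circ\mathbf c_j$, whose $k$-th slab is $\sum_j\mathbf c_j(k)\mathbf E_j$. Its *total rank* is the sum of $\mathrm{rank}\,\mathbf E_j$ over the nonzero terms. Two BTDs are *essentially equal* if they have the same nonzero terms up to order. The *Kruskal rank* $k'_{\mathbf A}$ of a partitioned matrix $\mathbf A$ is the largest $k$ such that any $k$ blocks, placed side by side, have full column rank.

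### B. Splitting a Projector

The first lemma is the algebraic form of Cochran's theorem [9].

**Lemma 1.** *Let $\mathbf P=\sum_i\mathbf B_i$ be an orthogonal projector, with $\sum_i\mathrm{rank}\,\mathbf B_i\le\mathrm{rank}\,\mathbf P$. Then each $\mathbf B_i$ is idempotent, and its row and column spaces lie in $\mathrm{col}(\mathbf P)$.*

*Proof.* Concatenate rank factorizations $\mathbf B_i=\mathbf U_i\mathbf V_i^T$ to get $\mathbf P=\mathbf U\mathbf V^T$. Both factors have at most $\mathrm{rank}\,\mathbf P$ columns, so both are bases of $\mathrm{col}(\mathbf P)$. Then $\mathbf P^2=\mathbf P$ gives $\mathbf V^T\mathbf U=\mathbf I$, and hence $\mathbf V_i^T\mathbf U_i=\mathbf I$. ∎

### C. Spans of Generic Vectors

The second lemma is a form of Rado's theorem [10].

**Lemma 2.** *For each $r\in[R]$, draw $m_r$ standard Gaussian vectors from a fixed subspace $\mathbb W_r$, all independently. Almost surely, their span has dimension*

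$$\min_{T\subseteq[R]}\Big(\dim\sum_{r\in T}\mathbb W_r+\sum_{r\notin T}m_r\Big).$$

*Proof.* Every $T$ gives an upper bound. Since minors are polynomials, almost surely every subfamily has the largest rank attainable by vectors from the same subspaces.

Let $T$ contain those $r$ for which some vector drawn from $\mathbb W_r$ occurs in a linear dependence. Let $\mathbb V$ be the span of the vectors drawn for $r\in T$. Every dependence involves only these vectors, so the total dimension is $\dim\mathbb V+\sum_{r\notin T}m_r$. For $r\in T$, one vector from $\mathbb W_r$ can be deleted without shrinking $\mathbb V$. Replacing it by any vector of $\mathbb W_r$ cannot raise the rank of this subfamily, so $\mathbb W_r\subseteq\mathbb V$. Thus $\mathbb V=\sum_{r\in T}\mathbb W_r$. ∎

### D. A Weighted Permutation Lemma

Kruskal's proof of his permutation lemma [11] extends to weights. Consider two finite families of nonzero vectors in $\mathbb R^K$, $K\ge2$, with positive weights. Let $w(\mathbb F)$ and $\tilde w(\mathbb F)$ be their total weights *outside* a subspace $\mathbb F$. A *flat* is a subspace spanned by members of the second family, including $\{\mathbf 0\}$.

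**Lemma 3.** *Suppose that the second family spans $\mathbb R^K$, that $\tilde w(\{\mathbf 0\})\le w(\{\mathbf 0\})$, and that $w(\mathbb F)\le\tilde w(\mathbb F)$ for all flats of dimension $K-1$. Then every line through the origin carries the same weight in both families.*

*Proof.* We extend $w\le\tilde w$ to all proper flats by downward induction. Let $\mathbb F$ be a flat of codimension at least two. Let $\mathbb F_1,\dots,\mathbb F_m$ be the flats that contain it and have one more dimension, so $m\ge2$. A vector outside $\mathbb F$ lies in at most one $\mathbb F_i$, and in exactly one if it belongs to the second family. Hence

$$(m-1)\,w(\mathbb F)\le\sum_i w(\mathbb F_i)\le\sum_i\tilde w(\mathbb F_i)=(m-1)\,\tilde w(\mathbb F).$$

Taking $\mathbb F=\{\mathbf 0\}$ shows that the total weights agree. Each one-dimensional flat therefore carries at least as much weight in the first family as in the second. These flats carry all the weight of the second family, which forces equality on every line. ∎

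## III. Theory

In this section, we recall the model of [1], specify the competing decompositions, and prove the main results.

### A. Generative Model

Let $\mathbb I_1,\dots,\mathbb I_R$ partition $[K]$ into clusters of sizes $\alpha_r\ge1$, and let $r_k$ be the cluster of view $k$. The views are

$$\mathbf X_k=[\mathbf G_{r_k},\ \mathbf H_k]\,\mathbf Q_k\in\mathbb R^{N\times M_k},\qquad M_k<N,\tag{1}$$

where $\mathbf Q_k$ is invertible and $[\mathbf G_{r_k},\mathbf H_k]$ has orthonormal columns. The block $\mathbf G_r$ has $L_r\ge1$ columns, and $\mathbf H_k$ has $h_k=M_k-L_{r_k}\ge1$ columns. We write $\mathbb X_k,\mathbb G_r,\mathbb H_k$ for the column spaces and $\mathbf P_k$ for the orthogonal projector onto $\mathbb X_k$.

Let $\bar{\mathbf G}=[\mathbf G_1,\dots,\mathbf G_R,\mathbf H_1,\dots,\mathbf H_K]$, with blocks $\bar{\mathbf G}_j$ of widths $\ell_j$. Let $\bar{\mathbf c}_r$ be the indicator vector of $\mathbb I_r$, and let $\bar{\mathbf c}_{R+k}=\mathbf e_k$. The tensor with slabs $\mathbf P_k$ is

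$$\boldsymbol{\mathcal P}=\sum_{j=1}^{R+K}(\bar{\mathbf G}_j\bar{\mathbf G}_j^T)\circ\bar{\mathbf c}_j.\tag{2}$$

A property holds for *generic individual subspaces* if it holds almost surely when $\mathbb X_k=\mathbb G_{r_k}+\mathrm{col}(\mathbf B_k)$, with independent standard Gaussian matrices $\mathbf B_k\in\mathbb R^{N\times h_k}$. Then $\mathbb H_k$ and $\mathbb X_k^\perp$ are uniformly distributed subspaces of $\mathbb G_{r_k}^\perp$. In a *generic model*, we also take $\mathbb G_r=\mathrm{col}(\mathbf A_r)$, with independent standard Gaussian $\mathbf A_r\in\mathbb R^{N\times L_r}$.

### B. Problem Formulations

Theorem 1 of [1] assumes generic terms and the two conditions

$$N^2\ge\sum_j\ell_j^2,\qquad k'_{\bar{\mathbf G}}\ge R+K+1-\tfrac12\min_r\alpha_r.\tag{3}$$

It concludes that (2) is essentially unique among decompositions with orthonormal blocks, maximal Kruskal rank, and a binary third factor with orthogonal columns. Since $R+K$ nonzero vectors in $\mathbb R^K$ cannot be orthogonal, this last requirement must be restricted to the $R$ assignment columns or dropped. The next two definitions cover the two readings.

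**Definition 1.** A *clustering* consists of a partition $\tilde{\mathbb I}_1,\dots,\tilde{\mathbb I}_R$ of $[K]$, with empty sets allowed, and subspaces $\tilde{\mathbb G}_s$ of dimensions $L_s$ such that $\tilde{\mathbb G}_s\subseteq\mathbb X_k$ for all $k\in\tilde{\mathbb I}_s$. The model is *identifiable* if every clustering equals the true one up to relabeling.

**Definition 2.** A BTD $\sum_j\tilde{\mathbf E}_j\circ\tilde{\mathbf c}_j$, with any number of nonzero terms, is *nonnegative* if every $\tilde{\mathbf E}_j$ is symmetric positive semidefinite and every $\tilde{\mathbf c}_j\ge\mathbf 0$.

When all $L_r=L$, the clusterings are exactly the global minimizers of the least squares problem [1, (9)]. Indeed, assigning view $k$ to an orthonormal basis $\hat{\mathbf G}$ gives the squared error $M_k+L-2\|\mathbf P_k\hat{\mathbf G}\|_F^2\ge M_k-L$, with equality exactly when $\mathrm{col}(\hat{\mathbf G})\subseteq\mathbb X_k$. Leaving the view unassigned gives $M_k$.

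### C. Identifiability from Kruskal Rank Four

The first question is how large $k'_{\bar{\mathbf G}}$ has to be. We use only the following condition on pairs $k\ne l$:

$$\mathbb X_k\cap\mathbb X_l=\begin{cases}\mathbb G_{r_k},&r_k=r_l,\\ \{\mathbf 0\},&r_k\ne r_l.\end{cases}\tag{4}$$

**Theorem 1.** *Let $\alpha_r\ge2$ for all $r$. Suppose that $k'_{\bar{\mathbf G}}\ge\min(4,R+K)$, or merely that (4) holds. Then:*

*(a) The model is identifiable.*

*(b) Every nonnegative BTD of $\boldsymbol{\mathcal P}$ has total rank at least $\sum_j\ell_j$. If equality holds, merging the terms with proportional vectors $\tilde{\mathbf c}_j$ yields (2).*

*Proof.* Two views involve three or four blocks of $\bar{\mathbf G}$, and independence of these blocks gives (4).

(a) By (4), every nonempty $\tilde{\mathbb I}_s$ lies within one true cluster. As $R$ such sets cover $R$ clusters, the partitions agree. Each $\tilde{\mathbb G}_s$ then lies in the corresponding $\mathbb G_r$. The dimensions have the same sum on both sides, so all these inclusions are equalities.

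(b) If $\tilde{\mathbf c}_j(k)>0$, then $\mathbf 0\preceq\tilde{\mathbf c}_j(k)\tilde{\mathbf E}_j\preceq\mathbf P_k$, so $\mathrm{col}(\tilde{\mathbf E}_j)\subseteq\mathbb X_k$. By (4), each term is either private to one view or shared by several views of one cluster $r$. In the latter case, its column space lies in $\mathbb G_r$.

Fix $r$. Let its shared terms have total rank $s$, and let their column spaces span a space of dimension $v\le\min(s,L_r)$. The private terms of a view $k\in\mathbb I_r$ have total rank $p_k\ge M_k-v$. Therefore,

$$s+\sum_{k\in\mathbb I_r}p_k\ \ge\ L_r+\sum_{k\in\mathbb I_r}h_k+(s-v)+(\alpha_r-1)(L_r-v).$$

Summing over $r$ proves the bound.

Equality forces $s=v=L_r$ and $p_k=h_k$. Since $\mathbf P_k$ has rank $s+p_k$, every shared term of cluster $r$ must occur in every slab $k\in\mathbb I_r$. By Lemma 1, $\tilde{\mathbf c}_j(k)\tilde{\mathbf E}_j$ is idempotent. A matrix has at most one nonzero idempotent multiple, so $\tilde{\mathbf c}_j$ is proportional to $\bar{\mathbf c}_r$.

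The shared terms thus merge into one term $\mathbf E\circ\bar{\mathbf c}_r$, where $\mathbf E$ is symmetric with column space $\mathbb G_r$. By Lemma 1 again, $\mathbf E$ is idempotent, so $\mathbf E=\mathbf G_r\mathbf G_r^T$. The private terms of view $k$ then sum to $\mathbf H_k\mathbf H_k^T\circ\mathbf e_k$. ∎

Theorem 1 contains the theorem of [1]. The second condition in (3) forces $\min_r\alpha_r\ge2$ and $k'_{\bar{\mathbf G}}\ge R+1+K/2$, which exceeds three unless $R+K=3$. Moreover, a competitor with $R+K$ terms leaves no room for merging. In a generic model, (4) already holds when $N\ge2\max_kM_k$, whatever $K$ and $R$ are.

The constant four cannot be lowered, even for large clusters.

**Proposition 1.** *For all $R\ge2$, $L\ge1$, and $N\ge2RL$, there is a model with $\alpha_r=R$, $L_r=h_k=L$, and $k'_{\bar{\mathbf G}}=3$ that is not identifiable.*

*Proof.* Let $L=1$. Choose unit vectors $\mathbf a_1,\dots,\mathbf a_R,\mathbf b_1,\dots,\mathbf b_R\in\mathbb R^{2R}$ with all pairwise inner products equal to $1/2$. They are linearly independent. Take the $R^2$ views $\mathrm{span}(\mathbf a_r,\mathbf b_s)$. Grouping them by $r$ and by $s$ gives two different clusterings.

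In the first, the blocks of $\bar{\mathbf G}$ are proportional to $\mathbf a_r$ and $\mathbf b_s-\mathbf a_r/2$. These are the edge directions of the complete bipartite graph between the points $\{\mathbf a_r/2\}$ and $\{\mathbf 0,\mathbf b_1,\dots,\mathbf b_R\}$. The points are affinely independent, so a set of edges is dependent exactly when it contains a cycle. The shortest cycle has length four, and hence $k'_{\bar{\mathbf G}}=3$.

For general $L$ and $N$, take Kronecker products with $\mathbf I_L$ and append zero rows. ∎

### D. The Exact Generic Threshold

The second question is what happens when $N$ is too small for (4). Put $\mathbb W_r=\mathbb G_r^\perp$ and $n_r=N-L_r$. For $S\subseteq[K]$, define

$$D(S)=\sum_{k\in S}(N-M_k),\qquad \rho(S)=\min_{T\subseteq[R]}\Big(\dim\sum_{r\in T}\mathbb W_r+\sum_{r\notin T}D(S\cap\mathbb I_r)\Big).$$

The *surplus* of cluster $r$ is

$$\delta_r=D(\mathbb I_r)-n_r=(\alpha_r-1)(N-L_r)-\sum_{k\in\mathbb I_r}h_k.$$

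The inequality $\delta_r\ge0$ is the necessary condition of [3] for one cluster with known members.

**Proposition 2.** *Fix arbitrary subspaces $\mathbb G_r$. For generic individual subspaces, the model is identifiable if and only if all $\delta_r\ge0$ and every partition with $\rho(\tilde{\mathbb I}_s)\le n_s$ for all $s$ is a relabeling of the true one.*

*Proof.* The complement $\mathbb X_k^\perp$ is distributed as the span of $N-M_k$ Gaussian vectors of $\mathbb W_{r_k}$, independently over $k$. By Lemma 2, almost surely $\bigcap_{k\in S}\mathbb X_k$ has codimension $\rho(S)$ for every $S$. A partition therefore supports a clustering exactly when $\rho(\tilde{\mathbb I}_s)\le n_s$ for all $s$.

We have $\rho(\mathbb I_r)=\min(n_r,D(\mathbb I_r))$. If $\delta_r<0$, the views of cluster $r$ intersect in more than $L_r$ dimensions, and $\mathbb G_r$ can be replaced. If all $\delta_r\ge0$, these intersections equal the $\mathbb G_r$. The true partition then supports only the true subspaces, as in Theorem 1(a). ∎

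The criterion becomes explicit under a mild assumption.

**Definition 3.** The subspaces $\mathbb G_r$ are *separated* if the sum $\sum_{r\in T}\mathbb W_r$ is direct whenever $\dim\bigcap_{r\in T}\mathbb G_r\ge\min_sL_s$.

Generic subspaces of any dimensions are separated. So are any distinct subspaces of equal dimension, however much they overlap.

**Theorem 2.** *Let the $\mathbb G_r$ be separated. Regard each cluster with $\delta_r>0$ as one item of weight $n_r$. Regard each view $k$ of a cluster with $\delta_r=0$ as an item of weight $N-M_k$. For generic individual subspaces, the model is identifiable if and only if*

*(i) $\delta_r\ge0$ for all $r$, and*

*(ii) up to relabeling, the true partition is the only way to divide the items into $R$ groups of weights $n_1,\dots,n_R$.*

*In particular, the model is identifiable if all $\delta_r>0$.*

*Proof.* By Proposition 2, we may assume (i). Let

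$$\sigma(S)=\sum_r\min\big(n_r,D(S\cap\mathbb I_r)\big).$$

Since $\dim\sum_{r\in T}\mathbb W_r\le\sum_{r\in T}n_r$, we have $\rho\le\sigma$. Suppose that $\rho(S)\le n_s$, with the minimum attained at $T$. Then $\dim\bigcap_{r\in T}\mathbb G_r\ge L_s$, so the sum over $T$ is direct and $\rho(S)\ge\sigma(S)$. Hence a partition supports a clustering exactly when

$$\sigma(\tilde{\mathbb I}_s)\le n_s\quad\text{for all }s.\tag{5}$$

For every partition and every $r$,

$$\sum_s\min\big(n_r,D(\tilde{\mathbb I}_s\cap\mathbb I_r)\big)\ge n_r,\tag{6}$$

with equality exactly when $\delta_r=0$ or $\mathbb I_r$ is not split. To see this, suppose first that no piece has $D>n_r$. Then the left side equals $n_r+\delta_r$. Otherwise, one piece contributes $n_r$, and every other nonempty piece contributes a positive amount.

The sum of (5) over $s$ and the sum of (6) over $r$ have the same two sides, with opposite inequalities. Thus (5) holds exactly when no cluster of positive surplus is split and $\sigma(\tilde{\mathbb I}_s)=n_s$ for all $s$. If no such cluster is split, $\sigma(\tilde{\mathbb I}_s)$ is the weight of the items in $\tilde{\mathbb I}_s$. Proposition 2 now gives the criterion.

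If all $\delta_r>0$, there are $R$ items and $R$ nonempty groups, so (ii) holds. ∎

For clusters of at least two views, the threshold on $N$ is therefore

$$N^*=\max_r\Big(L_r+\frac1{\alpha_r-1}\sum_{k\in\mathbb I_r}h_k\Big).$$

Identifiability holds for $N>N^*$ and fails for $N<N^*$, while (ii) decides the case $N=N^*$. Not knowing the memberships costs at most one ambient dimension.

**Corollary 1.** *Let $L_r=L$ and $M_k=M$, let the $\mathbb G_r$ be distinct, and let the individual subspaces be generic. The model is identifiable if and only if*

$$\alpha_r\ge\frac{N-L}{N-M}\quad\text{for all }r,\ \text{with equality for at most one }r.\tag{7}$$

*Suppose also that $M-L$ does not divide $L$, for instance that $M>2L$. Then (7) is necessary and sufficient for essential uniqueness of (2) among all symmetric BTDs with orthonormal blocks of widths $\ell_j$ and nonzero binary vectors $\tilde{\mathbf c}_j$.*

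*Proof.* A cluster of positive surplus fills a group by itself. If only one cluster has zero surplus, its views fill the remaining group. If two do, each has at least two views, and exchanging one view between them changes the partition.

For the second claim, put $h=M-L$. Suppose that a slab uses $a$ blocks of width $L$ and $b$ blocks of width $h$. Taking traces gives $aL+bh=L+h$. If $b\ge2$, then $a=0$ and $h$ divides $L$. Hence $b\le1$ in every slab. All $K$ blocks of width $h$ are used, so each is used once and $a=b=1$ throughout. These BTDs therefore come from clusterings. Conversely, the alternatives constructed when (7) fails are BTDs of this form. ∎

### E. Uniqueness without Constraints

The third question is whether (2) remains unique when the competing matrices need not be symmetric and the competing vectors are arbitrary. Terms may then cancel, so the containment arguments above no longer apply.

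Let $t$ be the sum of the $R+1$ largest widths $\ell_j$. Then

$$M_k\le t,\qquad\sum_rL_r\le t,\qquad t\le(R+1)\max_kM_k.\tag{8}$$

Following [11], [12], and [4], we study the slab mixtures $\mathbf P(\mathbf f)=\sum_kf_k\mathbf P_k$ of low rank. Give $\bar{\mathbf c}_j$ the weight $\ell_j$, and let $J(\mathbf f)=\{j:\bar{\mathbf c}_j^T\mathbf f\ne0\}$. By (2),

$$\mathrm{rank}\,\mathbf P(\mathbf f)\le w(\mathbf f^\perp)=\sum_{j\in J(\mathbf f)}\ell_j.$$

We show that low rank never arises from cancellation. The idea of differentiating a hypothetical family of exceptions comes from trisecant-type arguments; see [13] for their use in factor analysis. We need one fact, which follows from definable choice and $C^1$ cell decomposition [14, Chs. 6–7]: if a semialgebraic set in $\mathbb R^p\times\mathbb R^q$ projects onto a set of positive measure in $\mathbb R^p$, then it contains the graph of a $C^1$ map on a nonempty open subset of $\mathbb R^p$.

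**Proposition 3.** *Let $N\ge2t+\sqrt{2K}$. In a generic model, every $\mathbf f\in\mathbb R^K$ with $\mathrm{rank}\,\mathbf P(\mathbf f)\le t$ satisfies $\mathrm{rank}\,\mathbf P(\mathbf f)=w(\mathbf f^\perp)$.*

*Proof.* Let $\theta$ collect the entries of all $\mathbf A_r$ and $\mathbf B_k$. On the open set where every $[\mathbf A_{r_k},\mathbf B_k]$ has full column rank, the projectors are rational functions of $\theta$.

Suppose that the claim fails with positive probability. There are finitely many choices for $J(\mathbf f)$ and for the rank. The fact above therefore gives a $C^1$ map $\mathbf f(\theta)$ on a nonempty open set such that $J=J(\mathbf f)$ and $t'=\mathrm{rank}\,\mathbf P(\mathbf f)$ are constant, with

$$t'\le t,\qquad t'<\sum_{j\in J}\ell_j.$$

Let $S=\{k:R+k\in J\}$ be the support of $\mathbf f$.

*Step 1: the active individual subspaces span a large space.* By (8), almost surely $\mathbb G=\sum_r\mathbb G_r$ is a direct sum, of dimension at most $t$. The columns of the $\mathbf B_k$, $k\in S$, project onto independent standard Gaussian vectors of $\mathbb G^\perp$. Almost surely, these projections are linearly independent or span $\mathbb G^\perp$. Fix a point $\theta$ of the open set with these properties.

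In the first case, the blocks $\bar{\mathbf G}_j$, $j\in J$, are jointly independent. This gives $t'=\sum_{j\in J}\ell_j$, which is excluded. So the second case holds. Since $\mathbb H_k$ and $\mathrm{col}(\mathbf B_k)$ have the same projection on $\mathbb G^\perp$,

$$\dim\sum_{k\in S}\mathbb H_k\ge N-t.\tag{9}$$

*Step 2: moving one view.* Let the columns of $\mathbf Z$ be a basis of $\ker\mathbf P(\mathbf f)$ at $\theta$, and put

$$\mathbb S=\mathrm{span}\{\mathbf Z^T\mathbf P_l\mathbf Z:l\in[K]\},\qquad\dim\mathbb S\le K.$$

Take $k\in S$, a unit vector $\mathbf x\in\mathbb H_k$, and $\mathbf y\in\mathbb X_k^\perp$. Replace $\mathbf B_k$ by $(\mathbf I+\tau\mathbf y\mathbf x^T)\mathbf B_k$. This map fixes $\mathbb X_k\cap\mathbf x^\perp$, which contains $\mathbb G_{r_k}$, and sends $\mathbf x$ to $\mathbf x+\tau\mathbf y$. Thus the derivative of $\mathbf P_k$ at $\tau=0$ is $\mathbf x\mathbf y^T+\mathbf y\mathbf x^T$, and the other projectors do not move.

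Along this curve, the mixture with coefficients $\mathbf f(\theta(\tau))$ is a symmetric matrix $\mathbf M(\tau)$ of constant rank. Its kernel has a $C^1$ basis $\mathbf Z(\tau)$ with $\mathbf Z(0)=\mathbf Z$. Differentiating $\mathbf M(\tau)\mathbf Z(\tau)=\mathbf 0$ and multiplying by $\mathbf Z^T$ gives

$$f_k\,\mathbf Z^T(\mathbf x\mathbf y^T+\mathbf y\mathbf x^T)\mathbf Z+\mathbf Z^T\mathbf P(\dot{\mathbf f})\mathbf Z=\mathbf 0.$$

Since $f_k\ne0$, we conclude that

$$\mathbf u\mathbf v^T+\mathbf v\mathbf u^T\in\mathbb S\quad\text{for all }k\in S,\ \mathbf u\in\mathbf Z^T\mathbb H_k,\ \mathbf v\in\mathbf Z^T\mathbb X_k^\perp.\tag{10}$$

*Step 3: counting dimensions.* Let $m=N-2t$. The kernel of $\mathbf Z^T$ has dimension $t'\le t$. By (9), there are independent vectors $\mathbf u_1,\dots,\mathbf u_m$ with $\mathbf u_i\in\mathbf Z^T\mathbb H_{k_i}$ and $k_i\in S$. By (8), each space $\mathbb V_i=\mathbf Z^T\mathbb X_{k_i}^\perp$ has dimension at least $m$. By (10),

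$$\mathbb S_i=\{\mathbf u_i\mathbf v^T+\mathbf v\mathbf u_i^T:\mathbf v\in\mathbb V_i\}\subseteq\mathbb S.$$

Let $\mathbf T_i$ be the orthogonal projector onto $\{\mathbf u_1,\dots,\mathbf u_{i-1}\}^\perp$. The map $\mathbf Y\mapsto\mathbf T_i\mathbf Y\mathbf T_i$ annihilates $\mathbb S_1,\dots,\mathbb S_{i-1}$. For $\mathbf a=\mathbf T_i\mathbf u_i\ne\mathbf 0$, the map $\mathbf v\mapsto\mathbf a\mathbf v^T+\mathbf v\mathbf a^T$ is injective. Hence the image of $\mathbb S_i$ has dimension $\dim\mathbf T_i\mathbb V_i\ge m-i+1$. Adding these increments,

$$K\ge\dim\mathbb S\ge\frac{m(m+1)}2,$$

which contradicts $m\ge\sqrt{2K}$. ∎

**Theorem 3.** *Let $\alpha_r\ge2$ for all $r$, and suppose that*

$$N\ge2t+\sqrt{2K}.\tag{11}$$

*In a generic model, every decomposition $\boldsymbol{\mathcal P}=\sum_{j=1}^{R+K}\tilde{\mathbf E}_j\circ\tilde{\mathbf c}_j$ with $\mathrm{rank}\,\tilde{\mathbf E}_j\le\ell_j$ is essentially equal to (2). Conversely, if $R+K>N(N+1)/2$, this conclusion fails for every model.*

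*Proof.* Discard the zero terms, and give $\tilde{\mathbf c}_j$ the weight $\mathrm{rank}\,\tilde{\mathbf E}_j$. The total weight is at most $\sum_j\ell_j$. If $\mathbf f$ is orthogonal to all $\tilde{\mathbf c}_j$, then $\mathbf P(\mathbf f)=\mathbf 0$. Proposition 3 gives $w(\mathbf f^\perp)=0$, so $\mathbf f=\mathbf 0$. Thus the $\tilde{\mathbf c}_j$ span $\mathbb R^K$.

Let $\mathbf f^\perp$ be a hyperplane spanned by some of the $\tilde{\mathbf c}_j$. It contains at least $K-1$ of them and misses at most $R+1$. Therefore,

$$\mathrm{rank}\,\mathbf P(\mathbf f)\le\tilde w(\mathbf f^\perp)\le t.$$

Proposition 3 gives $w(\mathbf f^\perp)\le\tilde w(\mathbf f^\perp)$, so Lemma 3 applies.

As all $\alpha_r\ge2$, the $\bar{\mathbf c}_j$ span $R+K$ distinct lines. Each of these lines must carry exactly one competing term. After reordering and rescaling, $\tilde{\mathbf c}_j=\bar{\mathbf c}_j$ and $\mathrm{rank}\,\tilde{\mathbf E}_j=\ell_j$.

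For $k\in\mathbb I_r$, we now have $\mathbf P_k=\tilde{\mathbf E}_r+\tilde{\mathbf E}_{R+k}$, and the ranks add. By Lemma 1, $\tilde{\mathbf E}_r$ is idempotent, with row and column spaces in $\bigcap_{k\in\mathbb I_r}\mathbb X_k$. Since $N\ge2\max_kM_k$, condition (4) holds and this intersection is $\mathbb G_r$. As $\tilde{\mathbf E}_r$ has rank $L_r$, it equals $\mathbf G_r\mathbf G_r^T$. Hence $\tilde{\mathbf E}_{R+k}=\mathbf H_k\mathbf H_k^T$.

For the converse, more than $N(N+1)/2$ symmetric matrices satisfy a nontrivial relation $\sum_j\beta_j\bar{\mathbf G}_j\bar{\mathbf G}_j^T=\mathbf 0$. Replacing each $\bar{\mathbf c}_j$ by $\bar{\mathbf c}_j+\beta_j\mathbf v$, for $\mathbf v\in\mathbb R^K$, gives infinitely many different decompositions. ∎

Condition (11) allows up to $(N-2t)^2/2$ views. Whenever $R\max_kM_k=o(N)$, the largest admissible number of views is therefore $(1-o(1))N^2/2$. In comparison, (3) allows fewer than $2N$ views, and only against constrained competitors.

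## IV. Methods

Under the assumptions of Theorem 1, the model can be recovered by two-view CCA [2], without knowing $R$ or the $L_r$. The eigenspace of $\mathbf P_k+\mathbf P_l$ for the eigenvalue $2$ is $\mathbb X_k\cap\mathbb X_l$. We process the views in order and compare each with one representative of every cluster found so far. By (4), a nonzero intersection identifies both the cluster and its subspace. If there is none, the view opens a new cluster. At most $KR$ eigenvalue problems are needed.

The same test tolerates perturbations. Let $2-\gamma$ be the largest eigenvalue below $2$ among all the matrices $\mathbf P_k+\mathbf P_l$. Suppose that we observe symmetric matrices $\hat{\mathbf P}_k$ within spectral distance $\varepsilon<\gamma/4$ of the $\mathbf P_k$. By Weyl's inequality, exactly $\dim(\mathbb X_k\cap\mathbb X_l)$ eigenvalues of $\hat{\mathbf P}_k+\hat{\mathbf P}_l$ are at least $2-2\varepsilon$. The memberships, $R$, and the $L_r$ are then still recovered exactly.

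## V. Application to the Synthetic Setting of [1]

The synthetic experiments of [1] use $N=1000$, $K=100$, $R=5$, $L=20$, and $M=50$. Consider a noiseless generic model of these sizes with equal clusters, which is the most favorable case for (3). Condition (3) requires any 96 blocks of width 30 to be independent, so it fails at $N=1000$. Table I shows that all three of our theorems apply.

**Table I.** Ambient dimension required by each result.

| Result | Competitors | Required $N$ |
|---|---|---|
| [1, Theorem 1] | Orthonormal blocks, binary third factor | at least 2880 |
| Theorem 3 | All BTDs with the given rank bounds | 375 |
| Theorem 1, via (4) | Nonnegative BTDs of no larger total rank | 100 |
| Corollary 1 | Orthonormal blocks, binary third factor | 52 (exact) |

## VI. Conclusions

We showed that the Kruskal rank needed for SCoS is four, independently of the numbers of views and clusters. We also characterized generic identifiability of the clusters exactly. Without constraints on the competitors, we proved uniqueness for a number of views that is asymptotically optimal when $R\max_kM_k=o(N)$. It remains open whether the term $2t$ in (11), which grows with $R$, can be replaced by one that does not.
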